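# A SHARP REGULARIZATION THRESHOLD FOR RECOVERING RANK AXES VIA DIFFERENTIABLE RANKING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A *rank axis* is a direction in an embedding space whose projections order samples by an attribute. Recent work estimates it by minimizing a Spearman loss built on permutahedron soft ranks. Global minimizers are known to be consistent, without a rate, for bounded embeddings, Gaussian noise and a prescribed regularization. In this paper, we determine how the error depends on the regularization $\gamma/n$. If the projected densities are bounded by $K$, the error from $n$ samples in dimension $d$ is $O(\sqrt{d/n})$ when $\gamma K<1$ and $O((d/n)^{1/4})$ when $\gamma K=1$. A bias $O(\sqrt{\gamma K-1})$ is added when $\gamma K>1$. The first rate is minimax optimal, and a planar example shows that the other two are attained. Up to sign and an additional $\sqrt{d\log n/n}$, the same bounds hold for *every stationary point* of this nonsmooth, nonconvex loss. Gradient descent reaches that accuracy in $O(\log n)$ iterations, and a simple rule selects the regularization without knowledge of $K$. The results allow unbounded embeddings, arbitrary additive noise and an unknown increasing transformation of the attribute.

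## 1 INTRODUCTION

Pretrained embeddings often encode ordinal attributes linearly. Sorting images by one well-chosen projection can order them by age or crowd size (Sonthalia et al., 2025). Since only the order matters, it is natural to fit this direction by matching ranks, and soft ranks (Blondel et al., 2020) make the fit accessible to gradient methods.

Anonymous (2026) studies the statistical validity of this approach. The main theorem of that paper, its Theorem 3, states that global minimizers of the soft Spearman loss converge almost surely to the true axis. It assumes compactly supported embeddings, regular quantile functions, a linear model with Gaussian noise, and regularization $\gamma/n$ with $\gamma=1/K$, where $K$ bounds the projected densities. It gives no rate. The optimization results of that paper reach only stationarity, so they do not show that the computed direction is close to the axis. Global guarantees and a justified choice of the regularization are both left open there.

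This leads to the question studied here. *How accurately does the soft Spearman loss recover the axis, for which regularization, and at which of its stationary points?* The answer has three regimes. For fixed $\gamma$, they are as follows.

| Regime | Error of global minimizers | Sharpness |
|---|---|---|
| $\gamma K<1$ | $\sqrt{d/n}$ | minimax optimal |
| $\gamma K=1$ | $(d/n)^{1/4}$ | $n^{-1/4}$ is attained for $d=2$ |
| $\gamma K>1$ | $(d/n)^{1/4}+\sqrt{\gamma K-1}$ | the bias is attained for $d=2$ |

Thus, when $K$ is the least density bound, the earlier choice $\gamma=1/K$ lies exactly at a phase transition. Any smaller constant squares the worst-case error, and any larger one can destroy consistency.

The paper makes four contributions. (i) We prove finite-sample bounds covering all three regimes, for global minimizers and for all stationary points (Theorem 3). They use a planar anti-concentration condition that holds whenever the embedding has a density. (ii) We prove linear convergence of gradient descent to the statistical error from almost the whole sphere, and we give a data-driven regularization rule (Theorems 1 and 2). (iii) We prove consistency without the planar condition and without moment conditions. This result contains the earlier theorem (Theorem 4). (iv) We give matching lower bounds at and above the threshold, within the model of the earlier theorem (Example 1).

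## 2 RELATED WORKS

**Rank Correlation Estimators** Han (1987) and Sherman (1993) developed maximum rank correlation estimation. The hard-rank counterpart of the Spearman loss is due to Cavanagh & Sherman (1998), who prove asymptotic normality in fixed dimension. Fan et al. (2020) obtain the rate $\sqrt{d/n}$ for hard-rank criteria in growing dimension, under second-order smoothness, curvature and exponential moment conditions. These results concern global optimizers of discontinuous criteria, whose exact computation has been approached by integer programming (Shin & Todorov, 2021). Our bounds require no differentiability of the design density, and they cover all stationary points of the soft criterion.

**Algorithms for Monotone Index Models** Isotron-type methods alternate gradient steps with an isotonic fit of the link (Kalai & Sastry, 2009). Dai et al. (2022) prove the rate $n^{-1/3}$, up to logarithms, for such a method. Khan et al. (2021) use kernel or sieve estimates of a smooth link, and Chen et al. (2026) give a globally stable online procedure. Deducing convergence from the correlation between the gradient and the error is a familiar strategy, used for example by Zarifis et al. (2024). We establish such a correlation for the unmodified soft Spearman loss, which involves no estimate of the link.

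**Differentiable Ranking** Blondel et al. (2020) reduce soft ranking to isotonic regression, which pools nearby scores into blocks. The same pooling occurs in univariate convex clustering (Radchenko & Mukherjee, 2017) and in the one-dimensional gravitational gas. In the latter, macroscopic clusters are known to appear at a critical time (Lifshits & Shi, 2005; Vysotsky, 2008). That transition, for a single set of scores, is the mechanism behind our threshold. What we add is its effect on estimation, uniformly over all projection directions. The closest work is Anonymous (2026), from which we take the estimator and the algorithm.

## 3 METHODS AND RESULTS

Let $(f_i,a_i)_{i=1}^n$ be independent copies of $(f,a)\in\mathbb R^d\times\mathbb R$, where $d\ge2$. Let $F$ be the matrix with rows $f_i^\top$, and let $t$ be the rank vector of the $a_i$, with ties averaged. We write $\|\cdot\|$ for the Euclidean and operator norms.

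### 3.1 Rank Axis Learning with the Spearman Loss

Let $\mathcal P(n)$ be the convex hull of the permutations of $(1,\dots,n)$, and put $l_n=\gamma/n$. The soft rank and the Spearman loss are

$$r_n(s):=\operatorname{Proj}_{\mathcal P(n)}(s/l_n),\qquad L_n(v):=n^{-3}\|r_n(Fv)-t\|^2 .$$

To compute them, sort $s=Fv$ increasingly, breaking ties by index, and set

$$x_k:=s_{(k)}-kl_n. \tag{1}$$

Let $z$ be the nondecreasing least squares fit to $x$. The observation in position $k$ has soft rank $(s_{(k)}-z_k)/l_n$ (Blondel et al., 2020, Proposition 3). The level sets of $z$ divide the observations into *blocks*, and we denote this partition by $\mathcal B(v)$.

A partition $\mathcal B$ is *active at* $v$ if $\mathcal B=\mathcal B(v')$ for points $v'\in\mathbb R^d$ arbitrarily close to $v$, with $v'=v$ allowed. Let $Q_{\mathcal B}$ be the orthogonal projection of $\mathbb R^n$ that subtracts block means. For $v\in\mathbb S^{d-1}$, define

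$$g_{\mathcal B}(v):=\frac{2}{\gamma n}(I-vv^\top)F^\top Q_{\mathcal B}\Big(\frac{Fv}{\gamma}-\frac tn\Big),\qquad \mathcal G(v):=\operatorname{conv}\{g_{\mathcal B}(v):\mathcal B\text{ active at }v\}. \tag{2}$$

The set $\mathcal G(v)$ contains the tangential part of every limiting gradient and every Clarke subgradient of $L_n$ (see Lemma 1). We call $v$ *stationary* if $0\in\mathcal G(v)$. Every local minimizer on the sphere is stationary.

Write $S_v:=\langle v,f\rangle$, and put $S_*:=S_{v^*}$ for the true axis $v^*\in\mathbb S^{d-1}$. Let $T:=H(a)$, where $H(x):=P(a<x)+\frac12P(a=x)$. We use the following assumptions.

**(B1)** For every unit vector $v$, $S_v$ has a density bounded by $K$.

**(B2)** $\mathbb E[T\mid f]=m(S_*)$, where $m:\mathbb R\to[0,1]$ is nondecreasing and $\Lambda$-Lipschitz, and $\mathbb E\,m'(S_*)\ge\beta>0$.

**(B3)** For all orthonormal $v,u$, we have $\mathbb ES_v^2\le M^2$, and $P((S_v,S_u)\in E)\le\omega(\operatorname{area}(E))$ for all Borel sets $E\subset\mathbb R^2$. Here $\omega$ is nondecreasing and $\omega(0+)=0$.

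Given (B1), Assumption (B2) holds whenever $a=\psi(S_*+\varepsilon)$, where $\psi$ is strictly increasing and $\varepsilon$ is independent of $f$ with *any* distribution. Indeed, $A=S_*+\varepsilon$ has a density $p_A\le K$ and a distribution function $F_A$, and $m(x)=\mathbb EF_A(x+\varepsilon)$. Hence we may take $\Lambda=K$, and $\mathbb E\,m'(S_*)=\int p_A^2>0$.

Assumption (B3) holds whenever $f$ has a density and a finite second moment. The reason is that, inside a ball of radius $b$, the event in (B3) has volume at most $(2b)^{d-2}\operatorname{area}(E)$. For isotropic log-concave embeddings, (B1) and (B3) hold with absolute constants.

**Notation** Fix a compact interval $[\gamma_0,\gamma_1]\subset(0,\infty)$ containing $\gamma$. Positive constants $c,C,\bar\eta$ depend only on $K,\Lambda,\beta,M,\omega,\gamma_0,\gamma_1$. For $\tau\ge1$, put

$$e_n:=\sqrt{\frac{d+\tau}{n}},\qquad \rho_n:=\frac{e_n}{\sqrt{e_n+(1-\gamma K)_+}}+\sqrt{(\gamma K-1)_+},\qquad \bar\rho_n:=\rho_n+\sqrt{\frac{d\log n}{n}}.$$

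A statement holds *at level $\tau$* if, on an event of probability at least $1-Ce^{-\tau}$, it is implied by

$$\|F\|\le2M\sqrt n. \tag{3}$$

For a fixed distribution satisfying (B3), the law of large numbers shows that (3) holds almost surely for all large $n$. For centered Gaussian embeddings with $n\ge4d$, it fails with probability at most $e^{-n/8}$.

### 3.2 Convergence Analysis

Algorithm 1 of Anonymous (2026) is the iteration

$$v_{k+1}=\frac{v_k-\eta_kg_k}{\|v_k-\eta_kg_k\|},\qquad g_k\in\mathcal G(v_k). \tag{4}$$

**Theorem 1** (Global convergence). *Assume (B1)–(B3) and $n\ge C(d\log n+\tau)$. At level $\tau$, every sequence (4) with $0<\eta_k\le\bar\eta$ and $\|v_0+v^*\|\ge C\bar\rho_n$ satisfies, for all $k$,*

$$\|v_k-v^*\|\le C\bar\rho_n+\frac{4}{\|v_0+v^*\|}\exp\Big(-c\sum_{j<k}\eta_j\Big).$$

With a constant learning rate, $O(\log n)$ iterations suffice, and each costs $O(nd+n\log n)$ operations. The iterates need not avoid the points where $L_n$ is nondifferentiable.

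The blocks computed at each iteration also reveal when the regularization is too large.

**Theorem 2** (Data-driven regularization). *Assume (B1)–(B3) and $n\ge Cd\log n$. Start from any $\gamma^{(0)}>0$. Before each step of (4), halve $\gamma$ until no block of $\mathcal B(v_k)$ has more than $\sqrt{nd\log n}$ elements, and then take $g_k=g_{\mathcal B(v_k)}(v_k)$. At level $cd\log n$, the statement of Theorem 1 holds with $\sqrt{d\log n/n}$ in place of $\bar\rho_n$. The constants depend on $\gamma^{(0)}$ in place of $\gamma_0,\gamma_1$.*

Section A.2 contains both proofs.

### 3.3 Consistency and Rates

Let $\hat v_n$ denote any global minimizer of $L_n$ on $\mathbb S^{d-1}$. The following is our main result.

**Theorem 3** (Rates with the Spearman loss). *Assume (B1)–(B3) and $n\ge C(d\log n+\tau)$. The following hold at level $\tau$.*

*(a) Every unit vector $v$ with $L_n(v)\le L_n(v^*)$, and in particular $\hat v_n$, satisfies $\|v-v^*\|\le C\rho_n$.*

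*(b) For every unit vector $v$ and every $g\in\mathcal G(v)$,*

$$\min\{\|v-v^*\|,\|v+v^*\|\}\le C(\bar\rho_n+\|g\|).$$

*In particular, every stationary point lies within $C\bar\rho_n$ of $v^*$ or $-v^*$.*

The sign in (b) cannot be removed, since a maximizer of $L_n$ is also stationary. For consistency alone, less is needed.

**Theorem 4** (Consistency with the Spearman loss). *Fix a distribution satisfying (B1) and (B2). Let $l_n=\gamma_n/n$, where $\gamma_n>0$ and $\limsup_n\gamma_nK\le1$. Then $\hat v_n\to v^*$ almost surely.*

This contains Theorem 3 of Anonymous (2026). It drops that theorem's Assumptions (A1)–(A3), the compact support, and the Gaussian linear model.

For fixed $\gamma K<1$, no estimator improves on the rate in Theorem 3(a). To see this, take $f\sim N(0,I_d)$ and $a=S_*+N(0,1)$. The Kullback–Leibler divergence between the samples under two axes is $n\|v-v'\|^2/2$. Assouad's lemma (Tsybakov, 2009), applied to unit vectors whose first $d-1$ coordinates are $\pm1/(2\sqrt n)$, gives a worst-case mean squared error of at least $cd/n$. The other two regimes are sharp for this loss.

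**Example 1** (The critical rate and the supercritical bias are attained). *Let $(X_1,X_2,X_3)$ be uniform on $\mathbb S^2$, and let*

$$f=(X_1,2X_2),\qquad v^*=(\cos\phi^*,\sin\phi^*),\qquad a=S_*+\varepsilon,$$

*where $\varepsilon\sim N(0,\gamma^2)$ is independent of $f$. Then (B1)–(B3) hold with $K=1/2$, uniformly in $\phi^*$. Let $D_n$ be the distance from $v^*$ to the set of stationary points, so that $\|\hat v_n-v^*\|\ge D_n$.*

*(a) If $\gamma K=1$ and $\phi^*=n^{-1/4}$, then for every $\delta>0$ there is $c_\delta>0$ such that*

$$\liminf_{n}P(D_n\ge c_\delta n^{-1/4})\ge1-\delta .$$

*(b) If $\gamma K>1$ and $\phi^*=\frac13\min\{1,\sqrt{\gamma K-1}\}$, then $P(D_n\ge c\phi^*)\to1$ for an absolute constant $c>0$.*

Theorems 3 and 4 are proved in Section A.3, and the example is verified in Section A.4.

## 4 CONCLUSION

The product $\gamma K$ governs recovery with the soft Spearman loss. Below one, global minimizers attain the minimax rate, and gradient descent comes within a factor $\sqrt{\log n}$ of it. At one, the worst-case rate drops to $n^{-1/4}$. Above one, consistency can fail.

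Some questions remain. We have not shown that the logarithm in $\bar\rho_n$ or the planar condition in (B3) is necessary. The lower bounds of Example 1 are worst-case statements in dimension two, and the axis in part (a) depends on $n$. Particular designs may therefore behave better at or above the threshold. Finally, the constants are not optimized, and the rule of Theorem 2 has not been tested on real embeddings.

## A APPENDIX

### A.1 Preliminary Technical Lemmas

We split the gradient into three parts. Variation within blocks pulls $v$ toward $v^*$ (Lemmas 2 and 3). The width of the blocks creates a bias (Lemma 4). The labels contribute noise (Lemma 5).

**Notation** Put

$$R(v):=r_n(Fv)/n,\qquad s^*:=Fv^*,\qquad \mathbf m:=(m(s_i^*))_{i\le n},\qquad \zeta:=t/n-\mathbf m.$$

For a partition active at $v$, we abbreviate $Q=Q_{\mathcal B}$. We write $qn$ for the size of its largest block, and $I_B$ for the smallest closed interval containing the scores $(Fv)_i$, $i\in B$.

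Let $\Delta$ be the supremum of the absolute difference between the empirical and true probabilities of $\{\langle w,f\rangle\in I\}$, over $w\in\mathbb R^d$ and intervals $I$. These sets are differences of nested half-spaces. The VC bound (Vershynin, 2018, Theorem 8.3.23) gives $\mathbb E\Delta\le C\sqrt{d/n}$. By McDiarmid's inequality, there is an absolute constant $C_0\ge1$ such that

$$\Delta\le C_0e_n\quad\text{with probability at least }1-e^{-\tau}. \tag{5}$$

Put $\kappa:=\Delta+(\gamma K-1)_+$. Whenever $\|w\|\ge1$ and $|I|\le\gamma$, Assumption (B1) gives

$$\frac1n\#\{i:\langle w,f_i\rangle\in I\}\le K|I|+\Delta\le\frac{|I|}{\gamma}+\kappa. \tag{6}$$

We also use the max–min formula for isotonic regression,

$$z_k=\max_{i\le k}\min_{j\ge k}\frac{x_i+\dots+x_j}{j-i+1}. \tag{7}$$

**Lemma 1** (Block structure). *Fix $F$, with $n\ge2$.*

*(a) Let $\mathcal B$ be active at $v$. Its blocks occupy consecutive positions in the sorted scores. If $j$ ends a block and $k$ begins a later block, then $x_j\le x_k$. In particular, scores in different blocks differ by at least $l_n$. Moreover, $|I_B|\le\gamma|B|/n$ for every block $B$.*

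*(b) There is a finite hyperplane arrangement in $\mathbb R^d$ on each of whose faces $\mathcal B(v)$ and $R(v)-QFv/\gamma$ are constant. At most $n^{8d}$ partitions occur.*

*Proof.* (a) First let $\mathcal B=\mathcal B(v)$. Slightly lowering $z$ at the first position of a block, or raising it at the last, preserves monotonicity. By optimality, $x\ge z$ at first positions and $x\le z$ at last positions. This gives $x_j\le x_k$ in the stated case. It also gives $x_j\ge x_k$ when $j$ and $k$ are the first and last positions of one block, so that $|I_B|\le l_n(|B|-1)$. For a general active partition, pass to the limit along points $v'\to v$ that share a sorting permutation.

(b) The signs of the score differences determine the sorting. Given the sorting, (7) shows that the partition is determined by the signs of at most $n^4$ differences between averages of $x$, each affine in $v$. Any $N$ affine functions on $\mathbb R^d$ have at most $(2N+1)^d$ sign patterns. Hence there are at most $(n^2+1)^d(2n^4+1)^d\le n^{8d}$ partitions.

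On a block, $z$ is the mean of $x$. Therefore $R(v)-QFv/\gamma$ equals the mean position of the block divided by $n$, which is constant on each face. □

Since $L_n(v)=n^{-1}\|R(v)-t/n\|^2$, part (b) shows that $g_{\mathcal B(v)}(v)$ is the tangential gradient on each full-dimensional face. The statements following (2) are then Clarke's gradient formula and multiplier rule (Clarke, 1983, Theorems 2.5.1 and 6.1.1).

For the next two lemmas, put $p_0:=\beta/(4\Lambda)$ and $b_0:=M/\sqrt{p_0}$. Then $P(|S_v|\ge b_0)\le p_0$ for every unit vector $v$.

**Lemma 2** (Points of growth). *Under (B1)–(B3), there is a Borel set $G$ with $P(S_*\in G)\ge2p_0$ such that*

$$|m(x')-m(x)|\ge\mu\min\{|x'-x|,1\}\quad\text{for }x\in G,\ x'\in\mathbb R,\qquad\text{where }\mu:=\frac{\beta}{16K(b_0+2)}.$$

*Proof.* Let $E$ be the open set of points of $(-b_0,b_0)$ that lie in an open interval $J$ with $|J|<2$ and $\int_Jm'<\mu|J|$. Any compact subset of $E$ has a finite cover by such intervals, and a minimal subcover covers each point at most twice. Hence $\int_Em'\le4\mu(b_0+2)=\beta/(4K)$. With $G:=(-b_0,b_0)\setminus E$, we get

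$$\beta\le\mathbb E\,m'(S_*)\le\Lambda P(S_*\in G)+\beta/4+\Lambda p_0 .$$

Thus $P(S_*\in G)\ge2p_0$. If $x\in G$ and $|x'-x|\le1$, the inequality follows by shrinking open intervals to the segment between $x$ and $x'$. Monotonicity extends it to all $x'$. □

**Lemma 3** (Variation within blocks). *Assume (B1)–(B3) and $n\ge C(d\log n+\tau)$. At level $\tau$, for all orthonormal $v,u$ and all partitions active at $v$,*

$$\sum_{i:\,s_i^*\in G}\min\{(QFu)_i^2,1\}\ge cn .$$

*Proof.* (Step 1: Cells for a fixed pair) Fix $v,u$. Cover $(-b_0,b_0)$ by $N\le Cn$ disjoint intervals $J_j$ of length $l_n/2$, with total length at most $2b_0+\gamma_1$. The events $A_j:=\{S_v\in J_j,\ S_*\in G\}$ have probabilities $p_j\le C/n$, and $\sum_jp_j\ge p_0$. Discard those with $p_j=0$.

Since $S_u$ has no atoms, two thresholds $\alpha_j<\alpha_j'$ for $S_u$ split $A_j$ into lower, middle and upper parts of equal probability. Choose a constant $h\in(0,1]$ with $\omega((2b_0+\gamma_1)h)\le p_0/6$. On the middle parts with $\alpha_j'-\alpha_j<h$, the pair $(S_v,S_u)$ lies in a set of area at most $(2b_0+\gamma_1)h$. The corresponding $p_j$ therefore sum to at most $p_0/2$. So the set $\mathcal J:=\{j:\alpha_j'-\alpha_j\ge h\}$ satisfies $\sum_{j\in\mathcal J}p_j\ge p_0/2$.

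(Step 2: Many separated pairs) Let $Z$ count the indices $j\in\mathcal J$ whose lower and upper parts both contain an observation. Using one half of the sample for each part, and then $np_j\le C$ and the Cauchy–Schwarz inequality, we obtain

$$\mathbb EZ\ge\sum_{j\in\mathcal J}\big(1-(1-p_j/3)^{\lfloor n/2\rfloor}\big)^2\ge c\sum_{j\in\mathcal J}(np_j)^2\ge4c_1n$$

for a constant $c_1>0$. Replacing one observation changes $Z$ by at most one. McDiarmid's inequality gives $P(Z<2c_1n)\le e^{-8c_1^2n}$.

(Step 3: Uniformity) Take a $(c_2/n)$-net of the orthonormal pairs, of size at most $(Cn/c_2)^{2d}$. By the condition on $n$, the bound $Z\ge2c_1n$ holds throughout the net with probability at least $1-e^{-\tau}$.

Given any $(v,u)$, let $(v',u')$ be a nearest net point. By (3), the number of indices with $|\langle v-v',f_i\rangle|\ge l_n/4$ or $|\langle u-u',f_i\rangle|\ge h/4$ is at most

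$$64M^2n\,(c_2/n)^2\,(l_n^{-2}+h^{-2}).$$

This is at most $c_1n$ for a small constant $c_2$. There remain $c_1n$ disjoint pairs $\{i,i'\}$ with $s_i^*,s_{i'}^*\in G$ and

$$|\langle v,f_i-f_{i'}\rangle|<l_n,\qquad|\langle u,f_i-f_{i'}\rangle|\ge h/2 .$$

By Lemma 1(a), each pair lies in one block. Hence one of $|(QFu)_i|$ and $|(QFu)_{i'}|$ is at least $h/4$. Summing over the pairs proves the lemma. □

The next lemma produces the exponent $1/4$. The scores in a block have empirical density at least $1/\gamma$, which at the threshold is the most that (B1) allows. Tilting the direction cannot raise this density appreciably, so its first-order response to a tilt must be small.

**Lemma 4** (Bias from wide blocks). *Assume (B1) and (3). Let $v,u$ be orthonormal, let $\mathcal B$ be active at $v$, and put $s=Fv$ and $y=Fu$. Suppose $h\in\mathbb R^n$ satisfies $h_i=h_B(s_i)$ for $i\in B$, where each $h_B$ is 1-Lipschitz. Then*

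$$n^{-1}|y^\top Qh|\le C\min\{q,\sqrt{q\kappa}\}.$$

*Proof.* (Step 1: A direct bound) By Lemma 1(a), $|I_B|\le\gamma q$ and $\sum_B|I_B|\le\gamma$. Thus $\|Qh\|_\infty\le\gamma q$, and $n^{-1}|y^\top Qh|\le2M\gamma q$. It remains to prove the bound $C\sqrt{q\kappa}$ when $\kappa<q$.

Subtracting a constant on each block leaves $Qh$ unchanged. We may therefore assume that $\int_{I_B}h_B=0$, and that $h_B=0$ when $|I_B|=0$.

(Step 2: Blocks are nearly saturated) Let $\nu_\lambda$ be the empirical distribution of the entries of $s+\lambda y$. Since $\|v+\lambda u\|\ge1$, inequality (6) applies to $\nu_\lambda$ for every real $\lambda$. Also $\nu_0(I_B)\ge|I_B|/\gamma$, and the complement in $I_B$ of a subinterval consists of at most two intervals. Consequently, every interval $I\subset I_B$ satisfies

$$\nu_\lambda(I)\le|I|/\gamma+\kappa,\qquad\nu_0(I)\ge|I|/\gamma-2\kappa. \tag{8}$$

(Step 3: Test functions) On each $I_B=[\alpha,\alpha']$, define

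$$\varphi^\pm(x):=\tfrac12(x-\alpha)(\alpha'-x)\pm\int_\alpha^xh_B,$$

and put $\varphi^\pm=0$ elsewhere. On $I_B$, these functions vanish at the endpoints and satisfy $-2\le(\varphi^\pm)''\le0$ almost everywhere. So $0\le\varphi^\pm\le|I_B|^2/4$ there, and their superlevel sets in $I_B$ are intervals. Integrating (8) over the levels gives

$$\int\varphi^\pm\,d\nu_\lambda-\int\varphi^\pm\,d\nu_0\le\frac{3\kappa}4\sum_B|I_B|^2\le\frac34\gamma^2q\kappa. \tag{9}$$

(Step 4: Tilting) The slopes of $\varphi^\pm$ can only jump upward at the endpoints of the $I_B$. Hence $\varphi^\pm(x)+x^2$ is convex on $\mathbb R$. For $i\in B$, let $\dot\varphi_i^\pm$ be the derivative at $s_i$ taken within $I_B$, or zero if $|I_B|=0$. Convexity gives

$$\varphi^\pm(s_i+\lambda y_i)\ge\varphi^\pm(s_i)+\lambda y_i\dot\varphi_i^\pm-\lambda^2y_i^2 .$$

Put $Y^\pm:=n^{-1}\sum_iy_i\dot\varphi_i^\pm$. Averaging over $i$ and using (3) and (9), we get

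$$\lambda Y^\pm-4M^2\lambda^2\le\tfrac34\gamma^2q\kappa .$$

The choice $\lambda=Y^\pm/(8M^2)$ yields $|Y^\pm|\le M\gamma\sqrt{12q\kappa}$. Since $h_i=(\dot\varphi_i^+-\dot\varphi_i^-)/2$, the same bound holds for $n^{-1}|y^\top h|$.

(Step 5: Block means) Let $|I_B|>0$. The function $h_B$ has a zero in $I_B$. Write $h_B$ as the integral of its derivative from that zero. Fubini's theorem and (8) give

$$\Big|\int_{I_B}h_B\,d\nu_0\Big|=\Big|\int_{I_B}h_B\,\Big(d\nu_0-\frac{dx}\gamma\Big)\Big|\le2\kappa|I_B| .$$

Dividing by $\nu_0(I_B)\ge|I_B|/\gamma$ shows that $\|h-Qh\|_\infty\le2\gamma\kappa$. So replacing $h$ by $Qh$ costs at most $4M\gamma\kappa\le4M\gamma\sqrt{q\kappa}$. □

**Lemma 5** (Noise). *Assume (B2). The following hold at level $\tau$.*

*(a) For every $v$, $\;n^{-1}\|F^\top Q_{\mathcal B(v)}\zeta\|\le C\sqrt{(d\log n+\tau)/n}$.*

*(b) If a unit vector $v$ makes an angle $\theta\ge e_n$ with $v^*$, then $n^{-1}|\langle R(v)-R(v^*),\zeta\rangle|\le C\theta^{3/2}e_n^{1/2}$.*

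*Proof.* Write $\zeta=\zeta'+\zeta''$, where $\zeta_i':=H(a_i)-m(s_i^*)$. Given $F$, the $\zeta_i'$ are independent, centered and bounded by one. If $H_n$ is the empirical version of $H$, then $t_i/n=H_n(a_i)+1/(2n)$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\|\zeta''\|_\infty\le e_n$ with probability at least $1-2e^{-\tau}$. To bound the terms involving $\zeta'$, we condition on a matrix $F$ satisfying (3).

(a) For a fixed partition and a fixed unit vector $w$, Hoeffding's inequality shows that $n^{-1}\langle QFw,\zeta'\rangle$ is sub-Gaussian with scale $C/\sqrt n$. Take a union bound over the at most $n^{8d}$ partitions and over a $\frac12$-net of the sphere of size at most $5^d$. The contribution of $\zeta''$ is at most $2Me_n$.

(b) Projections onto convex sets are nonexpansive, so $\|R(v)-R(v')\|\le C\sqrt n\,\|v-v'\|$. Hence $Z(v):=n^{-1}\langle R(v)-R(v^*),\zeta'\rangle$ has sub-Gaussian increments with scale $C\|v-v'\|/\sqrt n$. For each integer $j\ge0$, Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6) gives, with probability at least $1-2e^{-\tau-j}$,

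$$\sup_{\|v-v^*\|\le2^je_n}|Z(v)|\le C2^je_n\sqrt{\frac{d+\tau+j}n}\le C(2^je_n)^{3/2}e_n^{1/2}.$$

Take a union bound over $j$, and choose $j$ with $\theta\le2^je_n\le2\theta$. The contribution of $\zeta''$ is at most $C\theta e_n\le C\theta^{3/2}e_n^{1/2}$. □

For a unit vector $v$, write

$$v^*=v\cos\theta+u\sin\theta,\qquad\theta\in[0,\pi],\quad u\perp v,\quad\|u\|=1. \tag{10}$$

Let $\bar g_{\mathcal B}(v)$ be defined by (2) with $\mathbf m$ in place of $t/n$.

**Lemma 6** (Gradient inequalities). *Assume (B1)–(B3) and $n\ge C(d\log n+\tau)$. At level $\tau$, for all unit vectors $v$ and all $\mathcal B$ active at $v$,*

$$-\langle\bar g_{\mathcal B}(v),u\rangle\ge c\sin\theta-C\min\{q,\rho_n\},\qquad\|\bar g_{\mathcal B}(v)\|\le C\sin\theta+C\min\{q,\rho_n\}. \tag{11}$$

*Moreover, every $g\in\mathcal G(v)$ satisfies*

$$-\langle g,u\rangle\ge c\sin\theta-C\bar\rho_n,\qquad\|g\|\le C(\sin\theta+\bar\rho_n). \tag{12}$$

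*Proof.* We work on the events of (5) and Lemmas 3 and 5, and assume (3).

(Step 1: Decomposition) Put $s=Fv$, $y=Fu$ and $\tilde y=Qy$, and let $\bar y_B$ be the mean of $y$ on $B$. For $i\in B$, we have $s_i^*-\tilde y_i\sin\theta=s_i\cos\theta+\bar y_B\sin\theta$. Therefore $\mathbf m-s/\gamma=\chi+h$, where

$$\chi_i:=m(s_i^*)-m(s_i^*-\tilde y_i\sin\theta),\qquad h_i:=m(s_i\cos\theta+\bar y_B\sin\theta)-s_i/\gamma .$$

For every unit vector $u'\perp v$, this gives

$$-\frac\gamma2\langle\bar g_{\mathcal B}(v),u'\rangle=\frac1n(Fu')^\top Q\chi+\frac1n(Fu')^\top Qh. \tag{13}$$

(Step 2: The first term) Since $\|\chi\|\le\Lambda\|\tilde y\|\sin\theta$, the first term has absolute value at most $4M^2\Lambda\sin\theta$. Monotonicity of $m$ gives $\tilde y_i\chi_i\ge0$ for all $i$. So for $u'=u$, Lemmas 2 and 3 give

$$\frac1n\tilde y^\top\chi\ge\frac{\mu\sin\theta}{n}\sum_{i:\,s_i^*\in G}\min\{\tilde y_i^2,1\}\ge c\sin\theta .$$

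(Step 3: The second term) On each block, $h_i$ is a $(\Lambda+1/\gamma)$-Lipschitz function of $s_i$. By Lemma 4, the second term has absolute value at most $C\min\{q,\sqrt{q\kappa}\}$. Applying (6) to the largest block gives

$$q\le\gamma Kq+\Delta. \tag{14}$$

Together with $q\le1$ and (5), this implies $q\le2C_0e_n/(e_n+(1-\gamma K)_+)$. Hence

$$\sqrt{q\kappa}\le\sqrt{q\Delta}+\sqrt{(\gamma K-1)_+}\le C\rho_n .$$

Substituting these bounds in (13) proves (11).

(Step 4: Noise) Since $e_n\le1$, we have $e_n\le\sqrt2\rho_n$. Lemma 5(a) then gives $\|g_{\mathcal B}(v)-\bar g_{\mathcal B}(v)\|\le C\bar\rho_n$. Thus (12) holds for each $g_{\mathcal B}(v)$, and it is preserved by convex combinations. □

### A.2 Convergence Proofs

**Proof of Theorem 1**

*Proof.* (Step 1: Constants) By (12), there are constants $c_1,C_1,C_2$ with the following property. Put $r:=C_1\bar\rho_n$. For every $g\in\mathcal G(v)$,

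$$\|g\|\le C_2\max\{\sin\theta,r\},\qquad\text{and}\qquad-\langle g,v^*\rangle\ge c_1\sin^2\theta\ \text{ if }\sin\theta\ge r .$$

Set $\bar\eta:=\min\{c_1/C_2^2,\,1/c_1,\,1/C_2\}$, and require $\|v_0+v^*\|\ge4r$. This forces $r\le1/2$. Let $\vartheta:=\arcsin r\le2r$, and let $\theta_k$ be the angle between $v_k$ and $v^*$. Then $\theta_0\le\pi-\vartheta$.

(Step 2: Contraction) Suppose that $\vartheta\le\theta_k\le\pi-\vartheta$. Since $g_k\perp v_k$, normalization moves $v_k-\eta_kg_k$ by at most $\eta_k^2\|g_k\|^2/2$. With $b:=c_1\eta_k/2\le1/2$, it follows that

$$\cos\theta_{k+1}\ge\cos\theta_k+b\sin^2\theta_k .$$

Using $\tan^2(\theta/2)=(1-\cos\theta)/(1+\cos\theta)$, we obtain

$$\frac{\tan^2(\theta_{k+1}/2)}{\tan^2(\theta_k/2)}\le\frac{1-b(1+\cos\theta_k)}{1+b(1-\cos\theta_k)}\le1-b .$$

(Step 3: Induction) If instead $\theta_k<\vartheta$, the step turns $v_k$ by at most $\eta_k\|g_k\|\le r$. Then $\theta_{k+1}\le2\vartheta\le\pi-\vartheta$. By induction, $\theta_k\le\pi-\vartheta$ for all $k$, and

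$$\tan\frac{\theta_k}2\le\max\Big\{\tan\vartheta,\ \tan\frac{\theta_0}2\,\exp\Big(-\frac{c_1}4\sum_{j<k}\eta_j\Big)\Big\}.$$

The theorem follows from $\|v_k-v^*\|\le2\tan(\theta_k/2)$, $\tan\vartheta\le2r$ and $\tan(\theta_0/2)\le2/\|v_0+v^*\|$. □

**Proof of Theorem 2**

*Proof.* Take $\tau=d\log n/(8C_0^2)$. The condition on $n$ allows us to assume that $\log n\ge8C_0^2$. Then $\tau\ge1$, and (5) gives $2\Delta\le\sqrt{d\log n/n}$. By (14), no halving occurs once $\gamma K\le1/2$.

Hence $\gamma$ stays among the boundedly many numbers $2^{-j}\gamma^{(0)}$ in the interval $[\min\{\gamma^{(0)},1/(4K)\},\gamma^{(0)}]$. Intersect the events of Lemmas 5 and 6 over these values.

At every step, the rule ensures that $q\le\sqrt{d\log n/n}$. By (11) and Lemma 5(a), each $g_k$ satisfies (12) with $\sqrt{d\log n/n}$ in place of $\bar\rho_n$. The proof of Theorem 1 uses (12) only for the vectors $g_k$, so it applies. □

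### A.3 Consistency Proofs

**Proof of Theorem 3**

*Proof.* Part (b) follows from the first inequality in (12), because $\min_\pm\|v\pm v^*\|\le\sqrt2\sin\theta$.

For part (a), put $\bar L_n(v):=n^{-1}\|R(v)-\mathbf m\|^2$. Let $v(\phi)$, $0\le\phi\le\theta$, be a shortest unit-speed arc from $v^*$ to $v$. At an interior point, its velocity is $-u$, where $u$ is given by (10) at $v(\phi)$.

A hyperplane either contains this arc or meets it in finitely many points. By Lemma 1(b), the continuous function $\bar L_n(v(\phi))$ therefore has derivative $-\langle\bar g_{\mathcal B(v(\phi))}(v(\phi)),u\rangle$ at all but finitely many $\phi$. Integrating (11) gives

$$\bar L_n(v)-\bar L_n(v^*)\ge c(1-\cos\theta)-C\rho_n\theta .$$

Expanding the squares, we also have

$$L_n(v)-L_n(v^*)=\bar L_n(v)-\bar L_n(v^*)-\frac2n\langle R(v)-R(v^*),\zeta\rangle .$$

If $\theta<e_n$, the claim holds because $e_n\le\sqrt2\rho_n$. Otherwise, Lemma 5(b) and $1-\cos\theta\ge2\theta^2/\pi^2$ give

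$$0\ge L_n(v)-L_n(v^*)\ge c\theta^2-C\rho_n\theta-C\theta^{3/2}e_n^{1/2}.$$

Hence $\|v-v^*\|\le\theta\le C(\rho_n+e_n)\le C\rho_n$. □

**Proof of Theorem 4**

The proof follows the M-estimation scheme of Anonymous (2026). Step 3 is the pairwise argument behind the estimators of Han (1987) and Cavanagh & Sherman (1998). Step 4 localizes Lemma 2 of Anonymous (2026).

*Proof.* (Step 1: Uniform approximation of soft ranks) Here $\gamma=\gamma_n$. By (5) and the Borel–Cantelli lemma, $\Delta\to0$ and $\kappa\to0$ almost surely. For any unit vector $v$ and any $j<k$,

$$\frac{k-j}{n}\le\frac{s_{(k)}-s_{(j)}}{\gamma}+\kappa .$$

This follows from (6) if $s_{(k)}-s_{(j)}\le\gamma$, and it is trivial otherwise. Thus $x_j\le x_k+\gamma\kappa$, and (7) gives $|z_k-x_k|\le\gamma\kappa$.

The entry of $R(v)$ in position $k$ is $k/n+(x_k-z_k)/\gamma$. Let $F_{S_v}$ be the distribution function of $S_v$. Since $|k/n-F_{S_v}(s_{(k)})|\le\Delta$, we conclude that

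$$\sup_{v\in\mathbb S^{d-1}}\max_i\big|R_i(v)-F_{S_v}(\langle v,f_i\rangle)\big|\le\kappa+\Delta\to0 .$$

(Step 2: Uniform convergence) Put $U_v:=F_{S_v}(S_v)$. This variable is bounded. It is also continuous in $v$ for each $f$, because weak convergence to a continuous distribution function is uniform. So the uniform strong law for bounded functions that are continuous in a compact parameter (Jennrich, 1969) applies to $(U_v-T)^2$.

By the Glivenko–Cantelli theorem, $\max_i|t_i/n-H(a_i)|\to0$ almost surely. With Step 1, this shows that $L_n$ converges uniformly, almost surely, to the continuous function $L(v):=\mathbb E(U_v-T)^2$.

(Step 3: The population loss) Let primes denote an independent copy. Since $U_v$ is uniform and $\mathbb E[U_vT]=\mathbb E[\mathbf 1\{S_v'<S_v\}\,m(S_*)]$, exchanging the two copies gives

$$L(v)-L(v^*)=\mathbb E\Big[|m(S_*)-m(S_*')|\,\mathbf 1\{(S_v-S_v')(S_*-S_*')<0\}\Big]\ge0 .$$

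(Step 4: Uniqueness) Suppose that $L(v)=L(v^*)$. Let $\tilde P$ be the law of $f$ conditioned on $m'(S_*)>0$, an event of positive probability by (B2). If $m'(x)>0$, then $m(x')\ne m(x)$ for all $x'\ne x$. So two independent draws from $\tilde P$ are almost surely not ordered oppositely by $S_v$ and $S_*$.

The support of $(S_*,S_v)$ under $\tilde P$ therefore contains no oppositely ordered pair. As $S_*$ has no atoms, $S_v=\psi(S_*)$ holds $\tilde P$-almost surely for some nondecreasing function $\psi$.

By Lebesgue's differentiation theorems, there is a point $x_0$ at which $\psi$ has a finite derivative $b\ge0$ and

$$\liminf_{h\downarrow0}\ \tilde P(|S_*-x_0|\le h)/h>0 .$$

On the event $|S_*-x_0|\le h$, the variable $\langle v-bv^*,f\rangle$ lies in an interval of length $o(h)$. Every nonzero projection has a bounded density under $\tilde P$, so $v=bv^*$. Hence $v=v^*$.

Uniform convergence on a compact set to a continuous function with a unique minimizer implies $\hat v_n\to v^*$ almost surely. □

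### A.4 Details of Example 1

**The Design** Let $v=(\cos\phi,\sin\phi)$, $u=(-\sin\phi,\cos\phi)$ and $w:=\sqrt{1+3\sin^2\phi}$. By Archimedes' theorem, every unit projection of $(X_1,X_2,X_3)$ is uniform on $[-1,1]$. Thus $S_v$ is uniform on $[-w,w]$, and the least density bound is $K=1/2$.

The vector $f$ has a density and $\|f\|\le2$, so (B3) and (3) hold with $M=2$. Assumption (B2) holds uniformly in $\phi^*$, because $\int p_A^2\ge P(|A|\le b)^2/(2b)$ for every $b>0$. Since the projections are uniform, the design also satisfies (A1)–(A4) and (A6) of Anonymous (2026). Assumption (A5) there is the case $\gamma K=1$.

The function $m$ is the distribution function of the sum of $S_*$ and an independent $N(0,2\gamma^2)$ variable. Hence $0\le m'\le1/(3\gamma)$. Reflection symmetry of the sphere gives

$$\mathbb E[S_u\mid S_v]=\lambda S_v,\qquad\lambda:=\frac{3\sin\phi\cos\phi}{w^2}\ge\frac\phi3\quad\text{for }0\le\phi\le\frac23 .$$

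Below, $\phi$ ranges over $[0,2\phi^*]$, which lies in $[0,2/3]$ for large $n$. All stochastic remainders are uniform in $\phi$ and in the active partition. We use the fact that indicators of half-planes form a Donsker class, as do their products with a fixed bounded function (van der Vaart & Wellner, 1996, Sections 2.5 and 2.6).

*Proof of (a) and (b).* (Step 1: A lower bound on the derivative) Put $s=Fv$, $y=Fu$ and $h(x):=x/\gamma-m(x)$, so that $2/(3\gamma)\le h'\le1/\gamma$. Applying functions entrywise, we have

$$\frac\gamma2\langle g_{\mathcal B}(v),u\rangle=\frac\lambda ns^\top Qh(s)+\frac1n(y-\lambda s)^\top Qh(s)+\frac1ny^\top Q\big(m(s)-\mathbf m\big)-\frac1ny^\top Q\zeta .$$

For the first term,

$$s^\top Qh(s)=\sum_B\frac1{2|B|}\sum_{i,j\in B}(s_i-s_j)\big(h(s_i)-h(s_j)\big)\ge\frac2{3\gamma}\|Qs\|^2 .$$

For the second term, write $(Qh(s))_i=\psi(s_i)$, where $\psi$ equals $h$ minus its block mean on each $I_B$ and vanishes elsewhere. The total variation of $\psi$ is at most $2\sum_B|I_B|/\gamma\le2$. By summation by parts, the second term is bounded in absolute value by twice the supremum of

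$$\Big|\frac1n\sum_i(y_i-\lambda s_i)\mathbf 1\{s_i\in J\}\Big|$$

over half-lines $J$. The summands are centered, and $y_i-\lambda s_i$ is a linear function of $f_i$ with bounded coefficients. By the Donsker property, this term is $O_P(n^{-1/2})$.

The third term is at most $4|\phi-\phi^*|/(3\gamma)$ in absolute value. The fourth is $O_P(\sqrt{\log n/n})$ by Lemma 5(a). Therefore

$$\frac{\gamma^2}2\langle g_{\mathcal B}(v),u\rangle\ge\frac{2\phi}9\,\frac{\|Qs\|^2}n-\frac43|\phi-\phi^*|-O_P\big(\sqrt{\log n/n}\big). \tag{15}$$

(Step 2: A large block excludes stationarity) For $\alpha\in(0,1)$, let $E_\alpha$ be the event that, for every $\phi\in[0,2\phi^*]$, every active partition has a block with at least $\alpha n$ elements.

Once $\Delta\le\alpha/4$, an interval of length $\alpha/2$ contains at most $\alpha n/2$ scores. Then at least $\alpha n/2$ scores of such a block lie at distance at least $\alpha/4$ from its mean. Hence $\|Qs\|^2/n\ge\alpha^3/32$.

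On $E_\alpha$, the right side of (15) is then at least

$$\alpha^3\phi^*\Big(\frac1{288}-\frac1{750}\Big)-O_P\big(\sqrt{\log n/n}\big)\qquad\text{whenever }|\phi-\phi^*|\le\frac{\alpha^3\phi^*}{1000}.$$

In both cases of the example, $\sqrt{\log n/n}=o(\phi^*)$. Positivity passes to convex combinations, so this arc contains no stationary point. It follows that

$$P\big(D_n\ge\alpha^3\phi^*/2000\big)\ge P(E_\alpha)-o(1). \tag{16}$$

To bound $P(E_\alpha)$, let $U_{(k)}$ be the order statistics of the uniform variables $(s_i+w)/(2w)$. By (1),

$$x_k+w=(2w-\gamma)\frac kn+2w\Big(U_{(k)}-\frac kn\Big). \tag{17}$$

(Step 3: Above the threshold) In case (b),

$$w^2\le1+12(\phi^*)^2\le1+\tfrac43(\gamma K-1)<(\gamma K)^2 .$$

So $2w-\gamma$ is negative and bounded away from zero. The last term of (17) is at most $4\Delta=o_P(1)$ in absolute value.

If all blocks had fewer than $n/4$ elements, Lemma 1(a) applied to the first and last blocks would give $x_j\le x_k$ for some $j<n/4$ and $k>3n/4$. This contradicts (17) with probability tending to one. Hence $P(E_{1/4})\to1$, and (16) proves (b).

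(Step 4: At the threshold) In case (a), $\gamma=2$ and $0\le w-1\le\frac32\phi^2\le6/\sqrt n$. Let $G_{n,\phi}$ be the empirical distribution function of the uniform variables above, and put $W_n(p):=\sqrt n\,(p-G_{n,0}(p))$. We have

$$G_{n,\phi}(U_{(k)}-)\le k/n\le G_{n,\phi}(U_{(k)}),\qquad|U_{(k)}-k/n|\le\Delta .$$

Since $\phi\le2n^{-1/4}\to0$, asymptotic equicontinuity of the half-plane empirical process gives

$$\sqrt n\,(U_{(k)}-k/n)=W_n(k/n)+o_P(1),$$

uniformly in $k$ and $\phi$. Put $V_n(p):=W_n(p)+6p$. By (17), the relations $j<k$ and $x_j\le x_k$ imply $V_n(j/n)\le V_n(k/n)+o_P(1)$.

Suppose that $E_\alpha$ fails, and take an active partition whose blocks all have fewer than $\alpha n$ elements. Let $p,p'\in[0,1]$ satisfy $p'-p>2\alpha$. For large $n$, Lemma 1(a) provides positions $j<k$ with $x_j\le x_k$, $|j/n-p|\le2\alpha$ and $|k/n-p'|\le2\alpha$. Consequently,

$$\sup_{p\le p'}\big(V_n(p)-V_n(p')\big)\le2\sup_{|p-p'|\le2\alpha}|V_n(p)-V_n(p')|+o_P(1). \tag{18}$$

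By Donsker's theorem, $V_n$ converges weakly in the uniform norm to a Brownian bridge plus a linear drift. This limit is almost surely continuous and not monotone. For the limit process, the left side of (18) is therefore positive, while the supremum on the right tends to zero as $\alpha\downarrow0$. The portmanteau theorem gives

$$\lim_{\alpha\downarrow0}\ \limsup_nP(E_\alpha^c)=0 .$$

Choosing $\alpha$ small in (16) proves (a). □
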